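# Shared versus Independent Inputs in High-dimensional Multi-task Linear Regression: A Sharp Exchange Rate for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task dataset can be built by labeling the same inputs for every task, or by drawing new inputs for each task. We determine how many samples this choice can be worth, without assuming any particular relation among the tasks. The setting is linear regression in dimension $p$ with a fixed number $t\ge2$ of tasks, bounded signal strength, Gaussian inputs of known covariance, and independent Gaussian noise of known variance. First, we prove an asymptotically exact formula for the information in the data, for every prior and every pattern of labeled inputs. Second, we show that each design can replace the other at a price of $(1-1/t)p$ extra samples per task. Given any estimator that uses $n$ samples per task from one design, some estimator that uses $(1+o(1))(n+(1-1/t)p)$ samples from the other matches its risk up to $o(1)$ at every parameter value. The matching estimator need not be computationally efficient. Finally, the constant $1-1/t$ is optimal in both directions over all bounds on the signal. Shared inputs need the full price for identical tasks when $n/p$ stays above $1/t$. Independent inputs need it for estimating the average of the tasks.

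## 1 Introduction

Multi-task data come in two forms. In a multi-label dataset such as that of Zamir et al. (2018), every input carries a label for every task. In much of the theory of multi-task learning, each task has its own independent inputs (Baxter, 2000; Maurer et al., 2016; Tripuraneni et al., 2021). Independent inputs explore more directions of the feature space. Shared inputs allow the labels of different tasks to be compared directly. It is therefore unclear what a guarantee for one design says about the other.

Anonymous (2020) analyzed hard parameter sharing under both designs, and those formulas can be compared when all $t$ tasks are identical. With $N$ shared inputs, the prediction loss is asymptotically $\sigma^2p/(t(N-p))$. With $n$ independent inputs per task, pooled least squares has loss $\sigma^2p/(tn-p)$. The two agree when

$$N=n+\Big(1-\frac1t\Big)p. \tag{1.1}$$

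This calculation concerns one estimator and one relation among the tasks. Tasks may instead share a low-rank representation, a sparse support, a clustering, or a nonlinear generator. For such structures the optimal loss usually has no closed form, and it can drop discontinuously with the sample size.

We prove that, for Gaussian inputs and bounded signals, (1.1) is enough for every relation among the tasks and every estimator. The same price also buys the exchange in the opposite direction.

### 1.1 Setup and Main Results

Let $B^\star=[\beta^{(1)},\dots,\beta^{(t)}]\in\mathbb R^{p\times t}$. Inputs are drawn from $N(0,\Sigma)$. The label of an input $x$ for task $i$ is $x^\top\beta^{(i)}$ plus $N(0,\sigma^2)$ noise, independent across inputs and tasks. Both $\Sigma\succ0$ and $\sigma>0$ are known. The prediction loss for task $i$ is $\|\Sigma^{1/2}(\hat\beta_i-\beta^{(i)})\|^2$.

Put $\Theta=\sigma^{-1}\Sigma^{1/2}B^\star=[\theta_1,\dots,\theta_t]$. After this change of variables we may take $\Sigma=\mathrm{Id}$ and $\sigma=1$.

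**Assumption 1.1.** The number of tasks $t\ge2$ and a constant $K$ are fixed, and $\|\Theta\|_F\le K$. A *prior* is any probability measure on this ball.

A *design* is a vector $\mathbf n=(n_S)$ indexed by the nonempty sets $S\subseteq\{1,\dots,t\}$. For each $S$ it provides $n_S$ independent inputs, each labeled for exactly the tasks in $S$. Two designs are of particular interest:

- The *shared* design of size $n$ has $n$ inputs, each labeled for all tasks.
- The *independent* design of size $n$ has $n_{\{i\}}=n$ for every $i$, and no other inputs.

Both contain $n$ labels per task. For a prior and data $\mathcal D$, define the Bayes error matrix

$$M=\mathbb E\big[(\Theta-\mathbb E[\Theta\mid\mathcal D])^\top(\Theta-\mathbb E[\Theta\mid\mathcal D])\big]\in\mathbb R^{t\times t}.$$

The least expected prediction loss for task $i$ is $\sigma^2M_{ii}$. More generally, $a^\top Ma$ is the least risk for the combination $\Theta a$. We write $M_{\rm sh}(n)$ and $M_{\rm ind}(n)$ for the two designs.

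**Main results.** All results use the model above and Assumption 1.1.

The first result (Theorem 2.1) expresses the information in any design through a denoising problem, in which $\Theta$ is observed directly in Gaussian noise. The prior is arbitrary. The two designs lead to the same minimization over a $t\times t$ precision matrix, except that independent inputs restrict the matrix to be diagonal. Theorem 2.4 gives the corresponding Bayes risk after the prior is split into pieces on which the information concentrates.

The second result (Theorem 3.1) is the exchange theorem. If $n+p$ is large and $N\ge(1+\varepsilon)(n+(1-1/t)p)$, then for every prior,

$$M_{\rm sh}(N)\preceq M_{\rm ind}(n)+\varepsilon\,\mathrm{Id},\qquad M_{\rm ind}(N)\preceq M_{\rm sh}(n)+\varepsilon\,\mathrm{Id}.$$

Uniformity in the prior yields a statement about every estimator and every minimax problem (Corollary 3.2). Theorem 3.3 shows that no constant smaller than $1-1/t$ works for all $K$ in either inequality.

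**Proof techniques.** Three ideas are used. First, we partition the parameter space by the information that the data carry about each parameter value. This costs only $O(\log(n+p))$ nats and supplies the concentration that usually comes from a product prior. Second, we trade regression samples for denoising observations one at a time, at precisions where the posterior error is stable. Third, we compare the *global* minimizers of the two variational problems by a matrix rearrangement. Comparing their fixed-point equations would not be enough, because those equations can have many solutions.

### 1.2 Related Work

Anonymous (2020) and Yang et al. (2025) give precise losses of hard parameter sharing under covariate and model shifts. Alrashdi et al. (2026) analyze a convex multi-task estimator. Tripuraneni et al. (2021) and Cai et al. (2026) give rates for learning a shared subspace from independent datasets. Each of these works fixes an estimator or a form of task relatedness.

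The closest comparison of the two designs that we know is by Zhu et al. (2017). For a jointly sparse ensemble, their replica calculation predicts the same error for identical and independent measurement matrices. Kireeva and Mourrat (2024) show that, for general channels, varying the channel need not give more information than repeating it.

For one task with i.i.d. coefficients, Theorem 2.1 is the formula predicted by Tanaka (2002) and proved by Reeves and Pfister (2019) and Barbier et al. (2019). Aubin et al. (2018) treat matrix-valued signals with i.i.d. rows and shared inputs. Reeves (2017a) proposed that formulas written in terms of the denoising problem extend to dependent signals. Gabrié et al. (2018) and Chen and Xia (2023) prove cases in which the signal is generated by random layers. Theorem 2.1 assumes no such structure.

Several ingredients are borrowed.

- The use of a conditional central limit theorem for the information in one sample follows Reeves and Pfister (2019); see also Diaconis and Freedman (1984) and Reeves (2017b).
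- Obtaining regularity at a minimizer is a device of the Hamilton–Jacobi method (Dominguez and Mourrat, 2024).
- Deducing concentration from a small side observation goes back to work such as Montanari (2008) and Barbier (2021).
- Our partition is related to the slicing of an information spectrum (Han, 2003).

**Organization.** Section 2 states the formulas for general designs. Section 3 compares shared and independent inputs. Section 4 discusses limitations. Appendices A–E contain the proofs.

**Notations.** We use $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean or operator norm. The diagonal part of $B$ is $\operatorname{diag}B$. The matrix $\Theta_S$ consists of the columns in $S$, and $M_S$ is the principal submatrix of $M$ on $S$. Matrices indexed by $S$ are padded with zeros when added to $t\times t$ matrices. Constants $C$ depend only on $t$ and $K$.

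## 2 Information and Bayes Risk for Arbitrary Priors

**Setting.** For a $t\times t$ matrix $Q\succeq0$, the *denoising observation with precision* $Q$ is

$$Z_Q=\Theta Q^{1/2}+W,$$

where $W$ has independent standard Gaussian entries. The experiment $(\mathbf n,Q)$ provides data $\mathcal D$ consisting of the design $\mathbf n$ and an observation $Z_Q$. For a given prior, define

$$\iota(\mathbf n,Q)=\log\frac{dP_{\mathcal D\mid\Theta}}{dP_{\mathcal D}}(\mathcal D),\qquad F(\Theta;\mathbf n,Q)=\mathbb E[\iota\mid\Theta],\qquad I(\mathbf n,Q)=\mathbb E\,\iota .$$

Thus $I$ is the mutual information between $\Theta$ and $\mathcal D$. Let $M(\mathbf n,Q)$ be the Bayes error matrix. For a positive definite matrix $R$ of any size, put

$$\phi(R)=\tfrac12\big(\operatorname{Tr}(R-\mathrm{Id})-\log\det R\big)\ge0 .$$

**Theorem 2.1.** *For every $\varepsilon>0$ there is $m_0=m_0(t,K,\varepsilon)$ such that, for all $m\ge m_0$, all $p\ge1$, all priors and all designs with $\max_Sn_S\le m$,*

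$$\Big|I(\mathbf n,0)-\mathbb E_\Theta\min_{(R_S)}\Big\{F\Big(\Theta;0,\sum_Sn_SR_S\Big)+\sum_Sn_S\,\phi(R_S)\Big\}\Big|\le\varepsilon m. \tag{2.1}$$

*Here $R_S$ ranges over the positive definite matrices indexed by $S$.*

The expectation is outside the minimum because different parts of the prior can select different precisions. Since $F$ is nondecreasing in $Q$ (Lemma A.2), we may always restrict to $R_S\preceq\mathrm{Id}$.

**Which design carries more information?** For the shared design, the expression in braces is $F(\Theta;0,nR)+n\phi(R)$ with $R\succ0$. For the independent design it is the same expression with $R$ diagonal. Hence independent inputs carry at least as much information, up to $o(n)$. Example 3.5 shows that they can nevertheless have larger risk.

To describe the risk, we split the prior into homogeneous pieces.

**Definition 2.2.** A sequence of priors indexed by $m\to\infty$, in arbitrary dimensions, is *regular* if for every $\Lambda$,

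$$\sup_{\max_S n_S\le\Lambda m,\ \|Q\|\le\Lambda m}\mathbb E\,|\iota(\mathbf n,Q)-I(\mathbf n,Q)|=o(m).$$

**Lemma 2.3.** *For any sequence of priors $\pi_m$, there are partitions of the parameter balls into at most $m^{1/4}$ cells with the following property. Call a cell $c$ large if $\pi_m(c)\ge m^{-1/2}$. For every sequence of large cells, the conditional priors are regular, and their informations $I_c$ satisfy*

$$\sup_{\Theta\in c}|F(\Theta;\mathbf n,Q)-I_c(\mathbf n,Q)|=o(m),$$

*uniformly on each range in Definition 2.2. Here $F$ refers to $\pi_m$.*

The cells that are not large have total probability at most $m^{-1/4}$.

Now take a regular sequence along which $I(0,mQ)/m$ converges to a function $J(Q)$. By Lemma A.2 and the Arzelà–Ascoli theorem, every regular sequence has such a subsequence, and the convergence is locally uniform. For $\boldsymbol\alpha=(\alpha_S)\ge0$, let $\mathcal Q(\boldsymbol\alpha)$ be the set of matrices $\sum_S\alpha_SR_S$ obtained from the minimizers of

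$$J\Big(\sum_S\alpha_SR_S\Big)+\sum_S\alpha_S\,\phi(R_S). \tag{2.2}$$

For a unit vector $a\in\mathbb R^t$, define

$$\partial_aJ(Q)=\lim_{h\downarrow0}\frac{J(Q+haa^\top)-J(Q)}h,\qquad \rho_{\boldsymbol\alpha}(a)=\inf_{Q\in\mathcal Q(\boldsymbol\alpha)}2\,\partial_aJ(Q).$$

**Theorem 2.4.** *Along such a regular sequence, the following hold.*

*(i) If $\mathbf n/m\to\boldsymbol\alpha$, then $\liminf a^\top M(\mathbf n,0)a\ge\rho_{\boldsymbol\alpha}(a)$.*

*(ii) Suppose every task lies in some $S$ with $\alpha_S>0$. If $\mathbf n/m\to(1+\varepsilon)\boldsymbol\alpha$ for some $\varepsilon>0$, then $\limsup a^\top M(\mathbf n,0)a\le\rho_{\boldsymbol\alpha}(a)$.*

The factor $1+\varepsilon$ allows for jumps of the limiting risk.

*Remark (covariate shift).* When no input is shared, the tasks may have different known covariances $\Sigma^{(i)}$. One sets $\theta_i=\sigma^{-1}(\Sigma^{(i)})^{1/2}\beta^{(i)}$, which only changes the prior. For a common coefficient vector and, formally, a flat prior, the stationarity equations of (2.1) in the variables $q_i=n_iR_{\{i\}}$ are

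$$q_i+\operatorname{Tr}\Big[q_i\Sigma^{(i)}\Big(\sum_jq_j\Sigma^{(j)}\Big)^{-1}\Big]=n_i .$$

For two tasks, dividing by $n_1+n_2$ gives equations (3.5) and (3.6) of Anonymous (2020).

**Proof overview.** One more input of type $S$ provides information at most

$$\tfrac12\log\det(\mathrm{Id}+M_S)=\min_{R\succ0}\big\{\tfrac12\operatorname{Tr}(RM_S)+\phi(R)\big\}. \tag{2.3}$$

The minimum is attained at $R=(\mathrm{Id}+M_S)^{-1}$. The trace term is the rate at which denoising precision $R$ provides information, and this leads to the upper bound in (2.1). For the lower bound, we show that a regular prior has a nearly deterministic error matrix near a minimizing precision. A new residual is then nearly Gaussian, so the bound (2.3) is nearly attained. The proofs are in Appendices B and C.

## 3 The Exchange Rate between Shared and Independent Inputs

**Theorem 3.1.** *For every $\varepsilon>0$ there is $m_0=m_0(t,K,\varepsilon)$ such that the following holds. If $n+p\ge m_0$ and*

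$$N\ge(1+\varepsilon)\Big(n+\Big(1-\frac1t\Big)p\Big), \tag{3.1}$$

*then every prior satisfies*

$$M_{\rm sh}(N)\preceq M_{\rm ind}(n)+\varepsilon\,\mathrm{Id}, \tag{3.2}$$

$$M_{\rm ind}(N)\preceq M_{\rm sh}(n)+\varepsilon\,\mathrm{Id}. \tag{3.3}$$

The main case of interest is $n$ proportional to $p$, where the risks are of constant order. A direct comparison of the extreme singular values of the design matrices would require $\sqrt N\gtrsim\sqrt n+2\sqrt p$. That costs $4\sqrt{np}+4p$ extra samples, which grows with $n$.

Theorem 3.1 implies a statement with no prior in it.

**Corollary 3.2.** *For $n+p\ge m_0(t,K,\varepsilon)$ and $N$ as in (3.1), fix a unit vector $a$ and an estimator $\hat\theta$ based on either design of size $n$. There is an estimator $\tilde\theta$ based on the other design of size $N$ such that*

$$\mathbb E_\Theta\|\tilde\theta-\Theta a\|^2\le\mathbb E_\Theta\|\hat\theta-\Theta a\|^2+\varepsilon\qquad\text{whenever }\|\Theta\|_F\le K,$$

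*where the expectations are over the data at the parameter $\Theta$. In particular, the minimax risks over any subset of this ball obey the same inequality.*

Taking $a$ to be each coordinate vector in turn matches all $t$ prediction losses simultaneously.

**Can the price be lowered?** Let $u=t^{-1/2}(1,\dots,1)^\top$.

**Theorem 3.3.** *Let $p\to\infty$ with $n/p\to\alpha>0$ and $N/p\to\nu$, where $0<\nu<\alpha+1-1/t$.*

*(i) If $\alpha>1/t$, there are $K$, $c>0$ and priors such that $M_{\rm sh}(N)_{ii}\ge M_{\rm ind}(n)_{ii}+c$ for every task $i$ and all large $p$.*

*(ii) For every $\alpha>0$, there are $K$, $c>0$ and priors such that $u^\top M_{\rm ind}(N)u\ge u^\top M_{\rm sh}(n)u+c$ for all large $p$.*

Some restriction on $\alpha$ is needed in (i). A shared design of size $tn$ contains an independent design of size $n$, and $tn$ is smaller than (1.1) when $n<p/t$.

**Example 3.4 (Identical tasks).** *Let all tasks have the same coefficient vector, with a diffuse prior. Repeated labels of one input reduce the noise but reveal no new direction. This is the calculation leading to (1.1), and it underlies Theorem 3.3(i). By Theorem 3.1, no relation among the tasks makes shared inputs more expensive.*

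**Example 3.5 (A weak common signal).** *Let $\theta_i=\mu+\delta_i$, where $\mu$ is small and the large deviations $\delta_i$ sum to zero. With shared inputs, averaging the labels cancels the deviations. With independent inputs, the deviations use up $(t-1)p$ of the $tN$ labels. Matching the $tn$ labels of the shared design therefore suggests $tN-(t-1)p=tn$, which is again (1.1). Appendix E makes this count rigorous and proves Theorem 3.3(ii).*

**Proof overview of Theorem 3.1.** Suppose $p/m\to\gamma$. Up to a constant, (2.2) for either design of size $\alpha m$ becomes

$$\Psi_\alpha(Q)=J(Q)+\tfrac12\big(\operatorname{Tr}Q-\alpha\log\det Q\big). \tag{3.4}$$

It is minimized over all $Q\succ0$ for shared inputs and over diagonal $Q\succ0$ for independent inputs. We use three properties of $J$: it increases, it has diminishing returns, and it grows no faster than $(\gamma/2)\log\det Q$. We show that they force every minimizer for the larger design to dominate every minimizer for the smaller one. The constant $1-1/t$ comes from the inequality $B\preceq t\operatorname{diag}B$ for $B\succeq0$. The proof is in Appendix D.

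## 4 Conclusions and Discussions

For a fixed number of Gaussian linear regression tasks with bounded signals, the choice between shared and independent inputs is asymptotically worth at most $(1-1/t)p$ samples per task. This holds however the tasks are related, and the bound is attained in both directions.

Several questions remain. The proof does not cover a number of tasks comparable to $p$, non-Gaussian inputs, or an unknown input covariance. Corollary 3.2 does not preserve computational efficiency. The example showing that (3.3) is sharp concerns the average of the tasks, and we do not know the best constant in that direction when only individual task losses count.

## A Basic Tools

Observations $Z_Q$ and $Z_A$ with independent noises are together equivalent to $Z_{Q+A}$, by sufficiency. Additional data decrease $M$ in the semidefinite order, and $\operatorname{Tr}M\le K^2$. Observations are independent given $\Theta$, so additional data also decrease the information gained from a new observation. We call this *diminishing returns*.

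We use the following standard identities, applied conditionally on the other data. Part (i) is due to Guo et al. (2005); for its matrix form and part (ii), see Payaró and Palomar (2009) and Reeves et al. (2018). For part (iii), see Duncan (1970) and Venkat and Weissman (2012).

**Fact A.1.**

(i) $\nabla_QI(\mathbf n,Q)=\frac12M(\mathbf n,Q)$. In particular, $I$ is concave along positive semidefinite directions.

(ii) With $\mathcal D_s$ the data of $(\mathbf n,Q+s\,\mathrm{Id}_S)$,

$$-\frac d{ds}\operatorname{Tr}M_S(\mathbf n,Q+s\,\mathrm{Id}_S)=\mathbb E\|\operatorname{Cov}(\operatorname{vec}\Theta_S\mid\mathcal D_s)\|_F^2 .$$

(iii) Observing $d\xi_\tau=\Theta a\,d\tau+dw_\tau$ up to time $T$, with $w$ a Brownian motion in $\mathbb R^p$, adds precision $Taa^\top$. Let $\mu_\tau$ be the posterior mean of $\Theta a$ and $\iota_\tau$ the information density at time $\tau$. Then

$$\iota_T-\iota_0=\frac12\int_0^T\|\Theta a-\mu_\tau\|^2d\tau+\int_0^T(\Theta a-\mu_\tau)^\top dw_\tau .$$

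**Lemma A.2.** *Fix $\Theta$ in the ball. Adding one input increases $F$ by an amount in $[0,2K^2]$. Adding precision $A\succeq0$ increases $F$ by an amount in $[0,2K^2\|A\|]$. Moreover,*

$$\operatorname{Var}(\iota\mid\Theta)\le C\Big(\sum_Sn_S+\|Q\|\Big).$$

*Proof.* By the chain rule, each increment is an expected Kullback–Leibler divergence between the law of the new observation under $\Theta$ and a mixture of its laws under parameters $\Theta'$. By convexity, it is at most the largest divergence between two such laws. That is at most $\|\Theta-\Theta'\|_F^2/2\le2K^2$ for an input, and at most $2K^2\|A\|$ for a denoising observation.

For the variance, consider an input $x$ of type $S$ with noise vector $z$. Put $\delta=(\Theta'-\Theta)_S$ and $h=z^\top\delta^\top x-\|\delta^\top x\|^2/2$. Including this input changes $\iota$ by $-\log\langle e^h\rangle$, where the brackets average $\Theta'$ over the posterior given the other data. By $h\le\|z\|^2/2$ and Jensen's inequality,

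$$-\tfrac12\|z\|^2\le-\log\langle e^h\rangle\le\tfrac12\|z\|^2+\langle\|\delta^\top x\|^2\rangle .$$

Both bounds have second moment at most $C$. As a function of $W$, the variable $\iota$ is $2K\|Q\|^{1/2}$-Lipschitz. The Efron–Stein and Gaussian Poincaré inequalities finish the proof. □

Comparing both $Q$ and $Q'$ with $Q+\|Q-Q'\|\mathrm{Id}$ shows that $F$ and $I$ are $C$-Lipschitz in $(\mathbf n,Q)$.

**Lemma A.3 (Information in one input).** *In any experiment, let $\Delta=(\Theta-\mathbb E[\Theta\mid\mathcal D])_S$, and let $\Delta'$ be a conditionally independent copy given $\mathcal D$. Put*

$$\delta=\mathbb E\|\Delta^\top\Delta-M_S\|+\mathbb E\|\Delta^\top\Delta'\|.$$

*The information gained from a new input of type $S$ equals $\frac12\log\det(\mathrm{Id}+M_S)-\omega$. Here $\omega\ge0$, and $\omega\to0$ as $\delta\to0$, uniformly in the dimension, the prior and the experiment.*

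*Proof.* Subtracting the predicted labels leaves $Y=\Delta^\top x+z$. Let $f$ be its conditional density given $(x,\mathcal D)$, and let $g$ be the density of $N(0,\mathrm{Id}+M_S)$. Since $\mathbb EYY^\top=\mathrm{Id}+M_S$, the identity holds with $\omega=\mathbb E\log(f(Y)/g(Y))\ge0$.

Let $\chi(\xi)=\mathbb E[e^{i\xi^\top\Delta^\top x}\mid x,\mathcal D]$ and $b=\xi^\top M_S\xi$. Integrating over $x$ gives

$$\mathbb E|\chi(\xi)-e^{-b/2}|^2=\mathbb Ee^{-\|(\Delta-\Delta')\xi\|^2/2}-2e^{-b/2}\,\mathbb Ee^{-\|\Delta\xi\|^2/2}+e^{-b}\le2\|\xi\|^2\delta .$$

The noise multiplies both characteristic functions by $e^{-\|\xi\|^2/2}$. Fourier inversion therefore yields $\sup_y\mathbb E|f(y)-g(y)|\le C\sqrt\delta$.

We also have $f\le1$, $g(y)\ge C^{-1}e^{-\|y\|^2/2}$ and $\mathbb E\|Y\|^4\le C$. For $r\ge1$, use $\log(f/g)\le|f-g|/g$ on $\|y\|\le r$, and $\log(f/g)\le C+\|y\|^2/2$ outside. This gives

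$$\omega\le Cr^te^{r^2/2}\sqrt\delta+C/r^2 .$$

Let $\delta\to0$ and then $r\to\infty$. □

A *round* is a fixed design that labels every task at least once.

**Lemma A.4 (Replacing side information by samples).** *Let $U$ be independent of the regression data given $\Theta$, with $I(\Theta;U)\le b$. Let $M^U(\mathbf n)$ be the error matrix given the design $\mathbf n$ and $U$. If $\mathbf n'$ contains $\mathbf n$ and $k$ further rounds, then*

$$M(\mathbf n',0)\preceq M^U(\mathbf n)+C(b/k)^{1/4}\,\mathrm{Id}.$$

*Proof.* Let $\mathcal D_j$ consist of the design $\mathbf n$ and $j$ rounds. By the chain rule and data processing, some $j<k$ satisfies $I(U;\mathcal D_{j+1}\mid\mathcal D_j)\le b/k$.

Fix a task $i$, and let $(x,y)$ be a labeled input for it in round $j+1$. The laws of $y$ given $(x,\mathcal D_j,U)$ and given $(x,\mathcal D_j)$ have expected total variation distance at most $\sqrt{b/(2k)}$, by Pinsker's inequality. Their means differ by $x^\top d_i$, where

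$$d_i=\mathbb E[\theta_i\mid\mathcal D_j,U]-\mathbb E[\theta_i\mid\mathcal D_j].$$

A maximal coupling, Cauchy–Schwarz and $\mathbb Ey^2\le1+K^2$ give $\mathbb E|x^\top d_i|\le C(b/k)^{1/4}$. The vector $x$ is independent of $d_i$, and $\|d_i\|\le2K$. Hence $\mathbb E\|d_i\|^2\le C(b/k)^{1/4}$.

The error matrices given $\mathcal D_j$ and given $(\mathcal D_j,U)$ differ by the expected Gram matrix of $d_1,\dots,d_t$. Monotonicity in the data completes the proof. □

## B Proof of Theorem 2.1

### B.1 Splitting the Prior

*Proof of Lemma 2.3.* Fix an integer $\ell$. By Lemma A.2, the functions

$$(\mathbf n/m,Q/m)\mapsto F(\Theta;\mathbf n,Q)/m$$

are uniformly bounded and uniformly Lipschitz on the range $\Lambda=\ell$. Round their values on a sufficiently fine finite net. This partitions the ball into at most $L(\ell)$ measurable cells, within each of which the functions differ by at most $1/\ell$. The number $L(\ell)$ does not depend on $m$, $p$ or the prior. Choose $\ell=\ell_m\to\infty$ so slowly that $L(\ell_m)\le m^{1/4}$ for large $m$.

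For $\Theta\in c$, the information density of the conditional prior is

$$\iota_c=\iota+\log\pi(c)-\log\pi(c\mid\mathcal D).$$

The quantity $\mathbb E[\log(\pi(c\mid\mathcal D)/\pi(c))\mid c]$ is a divergence, so it is nonnegative. Therefore

$$\mathbb E\big[|\iota_c-\iota|\,\big|\,c\big]\le2\log\frac1{\pi(c)}. \tag{B.1}$$

For a large cell this is at most $\log m$. Given $\Theta$, Lemma A.2 puts $\iota$ within $O(\sqrt m)$ of $F$ in $L^1$. On the cell, $F$ varies by at most $m/\ell_m$. These three estimates prove both assertions. □

### B.2 Replacing One Type of Input

Write $\mathbf n+k\mathbf e_S$ for the design $\mathbf n$ with $k$ more inputs of type $S$.

**Proposition B.1.** *For a regular sequence, uniformly over $\mathbf n$, $Q$ and $k$ of size $O(m)$,*

$$I(\mathbf n+k\mathbf e_S,Q)=\min_{R\succ0}\{I(\mathbf n,Q+kR)+k\phi(R)\}+o(m),$$

*where $R$ is indexed by $S$.*

*Proof.* Write $I_j(A)=I(\mathbf n+j\mathbf e_S,A)$ and $E_j(A)=M_S(\mathbf n+j\mathbf e_S,A)$.

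**Upper bound.** Fix $0\prec R\preceq\mathrm{Id}$. For an integer $s\ge0$, put $A_{j,s}=Q+(k-j+s)R$. Both $I_{j+1}(A_{j+1,s})$ and $I_j(A_{j,s})$ arise by adding data to the experiment with $j$ extra inputs and precision $A_{j,s}-R$. Lemma A.3, equation (2.3) and Fact A.1(i) give

$$I_{j+1}(A_{j+1,s})-I_j(A_{j,s})\le\phi(R)+\tfrac12\operatorname{Tr}\big[R\big(E_j(A_{j,s}-R)-E_j(A_{j,s})\big)\big].$$

For fixed $j$, the last terms telescope in $s$, with sum at most $K^2/2$. Sum over $0\le j<k$ and average over $0\le s<\lceil\sqrt m\rceil$. By Lemma A.2, the shift by $sR$ costs $O(\sqrt m)$. Hence

$$I_k(Q)\le I_0(Q+kR)+k\phi(R)+O(\sqrt m).$$

**Lower bound.** Define

$$V_j=\min_{R\succ0}\{I_j(Q+(k-j)R)+(k-j)\phi(R)\}.$$

Fix $\eta>0$. We claim that, uniformly over $j\ge0$ with $\ell:=k-j-1\ge\eta m$,

$$V_{j+1}\ge V_j-o(1). \tag{B.2}$$

Let $R$ attain $V_{j+1}$. Put $A=Q+\ell R$ and $E=E_{j+1}(A)$. The first-order condition is $R=(\mathrm{Id}+E)^{-1}$, so $(1+K^2)^{-1}\mathrm{Id}\preceq R\preceq\mathrm{Id}$.

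*Step 1: The error changes slowly above $A$.* Fix $h>0$ and compare $R$ with $R+(hm/\ell)\mathrm{Id}$. By minimality and $\log(1+x)\ge x-x^2/2$ for $x\ge0$,

$$I_{j+1}(A+hm\,\mathrm{Id}_S)-I_{j+1}(A)\ge\frac{hm}2\operatorname{Tr}E-\frac{Ch^2m}\eta .$$

By Fact A.1(i) and monotonicity, the left side is at most

$$\frac{hm}4\Big(\operatorname{Tr}E+\operatorname{Tr}E_{j+1}\big(A+\tfrac{hm}2\mathrm{Id}_S\big)\Big).$$

It follows that

$$\operatorname{Tr}\Big[E-E_{j+1}\big(A+\tfrac{hm}2\mathrm{Id}_S\big)\Big]\le Ch/\eta. \tag{B.3}$$

*Step 2: Posterior errors are nearly orthogonal.* By Fact A.1(ii), there is $s\in[1,\sqrt m]$ such that, at precision $A'=A+s\,\mathrm{Id}_S$,

$$\mathbb E\|\operatorname{Cov}(\operatorname{vec}\Theta_S\mid\mathcal D)\|_F^2\le C/\sqrt m .$$

Let $\Delta,\Delta'$ be as in Lemma A.3 for this experiment. With $C_i=\operatorname{Cov}(\theta_i\mid\mathcal D)$,

$$\mathbb E\|\Delta^\top\Delta'\|_F^2=\mathbb E\Big\|\sum_{i\in S}C_i\Big\|_F^2\le C/\sqrt m .$$

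Since (B.3) holds for every fixed $h$, we also have $E_{j+1}(A')=E+o(1)$.

*Step 3: The realized error concentrates.* Let $a$ be a unit vector supported on $S$. Starting from precision $A'$, apply Fact A.1(iii) with $T=hm/4$. For large $m$ we have $s+T\le hm/2$. Thus (B.3) gives $\mathbb E\|\mu_\tau-\mu_0\|^2\le Ch/\eta$ for $\tau\le T$. The stochastic integral has $L^1$ norm at most $2K\sqrt T$. Therefore

$$\mathbb E\Big|\frac2T(\iota_T-\iota_0)-\|\Delta a\|^2\Big|\le C\sqrt{h/\eta}+o(1).$$

By regularity, $\iota_T-\iota_0$ is within $o(m)$ of its mean in $L^1$. Let $m\to\infty$ and then $h\to0$. We obtain $\mathbb E\big|\|\Delta a\|^2-\mathbb E\|\Delta a\|^2\big|\to0$. By polarization, $\mathbb E\|\Delta^\top\Delta-E_{j+1}(A')\|\to0$. All these estimates are uniform in $j$.

*Step 4: Comparing the increments.* Since $A'\succeq A+R$, diminishing returns and Lemma A.3 give

$$I_{j+1}(A+R)-I_j(A+R)\ge I_{j+2}(A')-I_{j+1}(A')=\tfrac12\log\det(\mathrm{Id}+E)-o(1).$$

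Also $I_{j+1}(A+R)-I_{j+1}(A)\le\frac12\operatorname{Tr}(RE)$. Using $R$ as a candidate for $V_j$, we get

$$
\begin{aligned}
V_{j+1}-V_j&\ge I_{j+1}(A)-I_j(A+R)-\phi(R)\\
&\ge\tfrac12\log\det(\mathrm{Id}+E)-\tfrac12\operatorname{Tr}(RE)-\phi(R)-o(1).
\end{aligned}
$$

The main terms cancel by (2.3). This proves (B.2).

Sum (B.2) up to the first $j\ge0$ with $k-j<\eta m+1$. For that $j$, taking $R=\mathrm{Id}$ gives $V_j\le I_k(Q)+2K^2(\eta m+1)$. Hence $V_0\le I_k(Q)+2K^2\eta m+o(m)$. Let $\eta\to0$. □

### B.3 Completing the Proof

Apply Proposition B.1 to each set $S$ in turn. All precisions remain $O(m)$ because we may restrict to $R_S\preceq\mathrm{Id}$. For a regular sequence this gives

$$I(\mathbf n,Q)=\min_{(R_S)}\Big\{I\Big(0,Q+\sum_Sn_SR_S\Big)+\sum_Sn_S\phi(R_S)\Big\}+o(m). \tag{B.4}$$

Now take any sequence of dimensions, priors and designs as in Theorem 2.1, and apply Lemma 2.3. The cell has entropy at most $\log m$, so

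$$I(\mathbf n,0)=\sum_c\pi(c)I_c(\mathbf n,0)+O(\log m).$$

For large cells, apply (B.4) and replace $I_c(0,\cdot)$ by $F(\Theta;0,\cdot)$ for $\Theta\in c$. The error is $o(m)$ uniformly over large cells, since it is $o(m)$ along every sequence of them. The other cells contribute $O(m^{3/4})$ to each term in (2.1). Thus the left side of (2.1) is $o(m)$ along every sequence, which proves the theorem. □

## C Proof of Theorem 2.4

Let $\mathbf n/m\to\boldsymbol\alpha$ and $g_m(h)=I(\mathbf n,mh\,aa^\top)/m$. By (B.4) and Lemma A.2, $g_m(h)$ converges to

$$g(h)=\min_{(R_S)}\Big\{J\Big(haa^\top+\sum_S\alpha_SR_S\Big)+\sum_S\alpha_S\phi(R_S)\Big\}.$$

The function $g$ is concave. We first show that

$$\frac{2(g(h)-g(0))}h\uparrow\rho_{\boldsymbol\alpha}(a)\qquad\text{as }h\downarrow0. \tag{C.1}$$

For each $Q\in\mathcal Q(\boldsymbol\alpha)$,

$$g(h)-g(0)\le J(Q+haa^\top)-J(Q)\le h\,\partial_aJ(Q).$$

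Conversely, let $Q_h=\sum_S\alpha_SR_S$ come from a minimizer for $g(h)$. For $h\le h_0$, concavity of $J$ in the direction $aa^\top$ gives

$$\frac{g(h)-g(0)}h\ge\frac{J(Q_h+haa^\top)-J(Q_h)}h\ge\frac{J(Q_h+h_0aa^\top)-J(Q_h)}{h_0}.$$

The minimizing matrices $R_S$ with $\alpha_S>0$ stay in a compact set of positive definite matrices. Hence a subsequence of $Q_h$ converges to a point of $\mathcal Q(\boldsymbol\alpha)$. Let $h\to0$ along it, and then let $h_0\to0$. This proves (C.1).

By Fact A.1(i),

$$a^\top M(\mathbf n,mh\,aa^\top)a\le\frac{2(g_m(h)-g_m(0))}h\le a^\top M(\mathbf n,0)a .$$

The right inequality and (C.1) prove (i).

For (ii), a design with limiting proportions $(1+\varepsilon)\boldsymbol\alpha$ contains $\mathbf n$ and at least $cm$ further rounds, for some $c>0$. Apply Lemma A.4 with $U=Z_{mhaa^\top}$, for which $I(\Theta;U)\le mhK^2/2$. By the left inequality and (C.1), the upper limit of its risk is at most $\rho_{\boldsymbol\alpha}(a)+C(h/c)^{1/4}$. Let $h\to0$. □

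## D Proofs of Theorem 3.1 and Corollary 3.2

### D.1 Ordering the Global Minimizers

Suppose $p/m\to\gamma<\infty$. The limit $J$ is continuous and nondecreasing. It also satisfies

$$J(Q+A+B)+J(Q)\le J(Q+A)+J(Q+B)\qquad(Q,A,B\succeq0), \tag{D.1}$$

$$J(Q')-J(Q)\le\frac\gamma2\log\frac{\det Q'}{\det Q}\qquad(Q'\succeq Q\succ0). \tag{D.2}$$

The first inequality is diminishing returns. For the second, the estimator $Z_QQ^{-1/2}$ shows that $M(0,Q)\preceq pQ^{-1}$. Integrating Fact A.1(i) along a segment gives (D.2).

**Proposition D.1.** *Let $J$ be continuous, nondecreasing, and satisfy (D.1) and (D.2). Define $\Psi$ by (3.4), and let $\alpha>0$ and $\nu>\alpha+(1-1/t)\gamma$.*

*(i) Suppose $\alpha\ge\gamma/t$. If $D$ minimizes $\Psi_\alpha$ over positive diagonal matrices and $P$ minimizes $\Psi_\nu$ over all positive definite matrices, then $D\preceq P$.*

*(ii) If $P$ minimizes $\Psi_\alpha$ over all positive definite matrices and $D$ minimizes $\Psi_\nu$ over positive diagonal matrices, then $P\preceq D$.*

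We need a determinant inequality. Write $\log_+x=\max(\log x,0)$.

**Lemma D.2.** *Let $0\prec Q\preceq D$ with $D$ diagonal, and put $D'=\operatorname{diag}Q$. The eigenvalues $\lambda_j$ of $D'^{-1}Q$ satisfy*

$$\sum_j\log_+\lambda_j\le\Big(1-\frac1t\Big)\log\frac{\det D}{\det D'} .$$

*Proof.* Put $B=D-Q$. For $\tau\in[0,1]$, let

$$D_\tau=D-\tau\operatorname{diag}B,\qquad B_\tau=D_\tau^{-1/2}BD_\tau^{-1/2}.$$

The matrix $D_\tau^{-1/2}(D-\tau B)D_\tau^{-1/2}$ is positive definite with unit diagonal, so its eigenvalues $\lambda_j(\tau)$ lie in $(0,t]$. By Rellich's theorem for real analytic symmetric families, these eigenvalues and orthonormal eigenvectors $v_j(\tau)$ can be chosen analytically. Differentiating the generalized Rayleigh quotient gives

$$\frac d{d\tau}\log\lambda_j=v_j^\top\Big(\operatorname{diag}B_\tau-\frac{B_\tau}{\lambda_j}\Big)v_j\le v_j^\top\Big(\operatorname{diag}B_\tau-\frac{B_\tau}t\Big)v_j .$$

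The right side is nonnegative, because $B_\tau\preceq t\operatorname{diag}B_\tau$ by Cauchy–Schwarz. Hence it also bounds the derivative of $\log_+\lambda_j$ almost everywhere. Its sum over $j$ is

$$\Big(1-\frac1t\Big)\operatorname{Tr}B_\tau=-\Big(1-\frac1t\Big)\frac d{d\tau}\log\det D_\tau .$$

Integrate from $0$ to $1$, using $\lambda_j(0)=1$. □

*Proof of Proposition D.1.* Write any two positive definite matrices as $Q_1=GG^\top$ and $Q_2=G\Lambda G^\top$ with $\Lambda$ diagonal. Define

$$Q_1\wedge Q_2=G\min(\mathrm{Id},\Lambda)G^\top,\qquad Q_1\vee Q_2=G\max(\mathrm{Id},\Lambda)G^\top .$$

These are a common lower bound and a common upper bound of $Q_1,Q_2$. They have the same sum and the same product of determinants as $Q_1,Q_2$. By (D.1), for every $\zeta>0$,

$$\Psi_\zeta(Q_1\wedge Q_2)+\Psi_\zeta(Q_1\vee Q_2)\le\Psi_\zeta(Q_1)+\Psi_\zeta(Q_2).$$

If $P$ is a global minimizer of $\Psi_\zeta$, it follows that

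$$\Psi_\zeta(P\wedge D)\le\Psi_\zeta(D),\qquad\Psi_\zeta(P\vee D)\le\Psi_\zeta(D). \tag{D.3}$$

**Part (i).** Put $Q=P\wedge D$ and $D'=\operatorname{diag}Q$. Define

$$L=\log\frac{\det D}{\det Q},\qquad L'=\log\frac{\det D}{\det D'}.$$

Hadamard's inequality gives $0\le L'\le L$. By Lemma D.2,

$$\log\frac{\det(D'\vee Q)}{\det Q}\le L-L'+\Big(1-\frac1t\Big)L'=L-\frac{L'}t .$$

Monotonicity and (D.2) therefore give $2J(D')\le2J(Q)+\gamma(L-L'/t)$. Inequality (D.3) with $\zeta=\nu$ reads

$$2J(Q)-2J(D)+\operatorname{Tr}(Q-D)\le-\nu L .$$

Since $\operatorname{Tr}D'=\operatorname{Tr}Q$ and $\alpha\ge\gamma/t$,

$$2\Psi_\alpha(D')-2\Psi_\alpha(D)\le(\gamma-\nu)L+\Big(\alpha-\frac\gamma t\Big)L'\le\Big(\alpha+\Big(1-\frac1t\Big)\gamma-\nu\Big)L .$$

The left side is nonnegative by the choice of $D$. Hence $L=0$, so $D=Q\preceq P$.

**Part (ii).** Put $Q=P\vee D=D+B$, where $B\succeq0$. Let $D'=\operatorname{diag}Q$ and $L=\log(\det D'/\det D)$. With $\tilde B=D^{-1/2}BD^{-1/2}$, the AM–GM inequality gives

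$$\det(\mathrm{Id}+\tilde B/t)\ge1+\frac{\operatorname{Tr}\tilde B}t\ge\prod_i(1+\tilde B_{ii})^{1/t}=e^{L/t}.$$

The matrix $D+B/t$ is below both $Q$ and $D'$. By (D.2) and monotonicity,

$$J(D')\le J(D+B/t)+\frac\gamma2\Big(1-\frac1t\Big)L\le J(Q)+\frac\gamma2\Big(1-\frac1t\Big)L .$$

Also $\operatorname{Tr}D'=\operatorname{Tr}Q$ and $\det D'\ge\det Q$. Together with (D.3) for $\zeta=\alpha$, these give $\Psi_\alpha(D')\le\Psi_\alpha(D)+\frac\gamma2(1-\frac1t)L$. Therefore

$$0\le2\Psi_\nu(D')-2\Psi_\nu(D)\le\Big(\alpha+\Big(1-\frac1t\Big)\gamma-\nu\Big)L .$$

Hence $L=0$ and $\operatorname{diag}B=0$. Since $B\succeq0$, we get $B=0$, and so $P\preceq D$. □

### D.2 Proof of Theorem 3.1

If $n\le p/t$, then $N\ge tn$. The shared design then contains the independent one, and (3.2) is immediate. In proving (3.2) we may therefore assume $n>p/t$.

Suppose that one of the two inequalities fails along a sequence with $m=n+p\to\infty$. Write $M_+$ for the design of size $N$ and $M_-$ for the design of size $n$. Passing to a subsequence, assume that $n/m\to\alpha$, that $p/m\to\gamma=1-\alpha$, and that a fixed unit vector $a$ satisfies

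$$a^\top M_+(N)a\ge a^\top M_-(n)a+\varepsilon/2 .$$

Put $\nu_*=\alpha+(1-1/t)\gamma\ge1/2$, and let

$$\nu=(1+\varepsilon/3)\nu_*,\qquad N_1=\lceil(1+2\varepsilon/3)\nu_*m\rceil .$$

Partition each prior by Lemma 2.3. Revealing the cell can only reduce $M_-(n)$. On the other hand, the cell carries at most $\log m$ nats, and $N-N_1$ is at least a constant times $m$. Lemma A.4 therefore gives

$$M_-(n)\succeq\sum_c\pi(c)M_{-,c}(n),\qquad M_+(N)\preceq\sum_c\pi(c)M_{+,c}(N_1)+o(1)\,\mathrm{Id}.$$

For all large $m$, some large cell must then satisfy

$$a^\top M_{+,c}(N_1)a\ge a^\top M_{-,c}(n)a+\varepsilon/4 .$$

These cells form a regular sequence. Pass to a subsequence on which $J$ exists. Let $\rho_+(a)$ and $\rho_-(a)$ be the quantities in Theorem 2.4 for the two designs, with ratios $\nu$ and $\alpha$. That theorem gives $\rho_+(a)\ge\rho_-(a)+\varepsilon/4$.

By Proposition D.1, every minimizing precision for the larger design dominates every minimizing precision for the smaller one. This also holds when $\alpha=0$, since the smaller precision is then zero. By (D.1), $\partial_aJ$ is nonincreasing in the semidefinite order. Hence $\rho_+(a)\le\rho_-(a)$, a contradiction. □

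### D.3 Proof of Corollary 3.2

Apply Theorem 3.1 with $\varepsilon/3$. Projection onto the ball of radius $K$ cannot increase the loss, so we consider only estimators with values in that ball. For fixed $n,N,p$, the data laws are continuous in $\Theta$ in total variation. Thus the risk functions of all such estimators are uniformly equicontinuous. It suffices to achieve an excess risk below $2\varepsilon/3$ on an arbitrary finite set $\mathcal N$ of parameters.

Consider the vectors in $\mathbb R^{\mathcal N}$ that dominate, coordinatewise, the risk of some $\tilde\theta$ minus the risk of $\hat\theta$. They form a convex set, because the loss is convex. Suppose this set is disjoint from the open set on which all coordinates are below $2\varepsilon/3$. A separating hyperplane then gives a prior on $\mathcal N$ under which every $\tilde\theta$ has average excess risk at least $2\varepsilon/3$. By Theorem 3.1, the posterior mean has average excess risk at most $\varepsilon/3$. This is a contradiction. □

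## E Proof of Theorem 3.3

Take $m=p$. We first construct a regular sequence of bounded priors with

$$J(Q)=\tfrac12\log\det(\mathrm{Id}+VQ) \tag{E.1}$$

for any given nonzero $V\succeq0$.

Let the rows of $\Theta$ be independent $N(0,V/p)$ vectors, and put $K^2=2\operatorname{Tr}V$. The ball has probability at least $1/2$. Condition on the ball, apply Lemma 2.3, and condition further on the most probable cell. The resulting priors are regular.

Under the original Gaussian law, $\iota(0,pQ)$ is a sum of $p$ independent identically distributed terms with mean (E.1) and a fixed finite variance. The chosen cell has Gaussian probability at least $p^{-1/4}/2$. By Cauchy–Schwarz, conditioning on it changes the mean of $\iota$ by $O(p^{5/8})$. Inequality (B.1) does not require a bounded prior. Together these facts prove (E.1) for the conditional priors.

Put $E=2\nabla J(Q)=(\mathrm{Id}+VQ)^{-1}V$, so that $2\partial_aJ(Q)=a^\top Ea$. At sample ratio $\zeta$, every minimizer of (3.4) satisfies

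$$Q=\zeta(\mathrm{Id}+E)^{-1}\quad\text{(shared)},\qquad Q=\zeta(\mathrm{Id}+\operatorname{diag}E)^{-1}\quad\text{(independent)}. \tag{E.2}$$

Choose $\alpha'\in(0,\alpha)$ with $\nu<\alpha'+1-1/t$, and with $\alpha'>1/t$ in part (i). By Theorem 2.4, it suffices to prove a strict inequality between the values of $\rho$ at ratios $\nu$ and $\alpha'$.

**Part (i).** Take $V=v\,uu^\top$, so that all tasks are identical. Then $E=e\,uu^\top$ with $1/e=1/v+u^\top Qu$, and the value of $\rho$ for each task is $e/t$. Equations (E.2) become

$$\frac{e_{\rm sh}}v+\frac{\nu\,e_{\rm sh}}{1+e_{\rm sh}}=1,\qquad\frac{e_{\rm ind}}v+\frac{\alpha'e_{\rm ind}}{1+e_{\rm ind}/t}=1 .$$

Each has a unique positive solution. As $v\to\infty$, we have $e_{\rm ind}\to1/(\alpha'-1/t)$. Also $e_{\rm sh}\to1/(\nu-1)$ if $\nu>1$, and $e_{\rm sh}\to\infty$ otherwise. Since $\nu-1<\alpha'-1/t$, a sufficiently large fixed $v$ gives $e_{\rm sh}>e_{\rm ind}$.

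**Part (ii).** Take $V=v_0\,uu^\top+v(\mathrm{Id}-uu^\top)$, and put $q_0=\alpha'/(1+v_0)$. Choose $v_0>0$ small and then $v>v_0$ large, so that

$$q_0+\Big(1-\frac1t\Big)\frac{q_0v}{1+q_0v}>\nu. \tag{E.3}$$

For shared inputs, (E.2) gives $E^{-1}=V^{-1}+\alpha'(\mathrm{Id}+E)^{-1}$. Thus $E$ commutes with $V$. Since $u$ spans a simple eigenspace of $V$, it is an eigenvector of $E$. Its eigenvalue $e_{\rm sh}$ is at most $v_0$, and so $1/e_{\rm sh}\ge1/v_0+q_0$.

For independent inputs, $\det(\mathrm{Id}+VQ)$ is a polynomial with nonnegative coefficients in the diagonal entries of $Q$. Hence $\Psi_\nu$ is strictly convex in their logarithms. Its minimizer is unique, and by permutation symmetry it equals $q\,\mathrm{Id}$. Equation (E.2) gives

$$q+\frac1t\,\frac{qv_0}{1+qv_0}+\Big(1-\frac1t\Big)\frac{qv}{1+qv}=\nu .$$

Comparison with (E.3) shows that $q<q_0$. Therefore $e_{\rm ind}=u^\top Eu=1/(1/v_0+q)>e_{\rm sh}$. □
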